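\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{A Sharp Rank-One Threshold for the Semidefinite Relaxation of Sparse, Volatile Mean-Reverting Portfolios in a Gaussian Cointegration Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse and volatile mean-reverting portfolios can be computed from an $\ell_1$-penalized semidefinite relaxation. Mousavi and Michailidis asked when this relaxation has a rank-one solution and how such a solution yields an optimal portfolio. We answer both questions, for the predictability, portmanteau and crossing statistics proxies, in a Gaussian cointegration model. The $n$ prices are isotropic random walks except along one stationary $k$-sparse portfolio $v$, which meets the volatility requirement, has nonnegative autocovariances and has no very small weights. The number $T$ of observations is of order $k^2\log n$, $n$ is polynomially larger than $T$, and the penalty is of order $\sqrt{\log n/T}$. We find a sharp threshold at $T=2\kappa_*^{-2}\|v\|_1^4\log(n/T)$, with $\kappa_*$ explicit. Above it, a suitable penalty gives a unique solution, of rank one, with high probability. This solution holds more than $k$ assets, but a second semidefinite program on its $k$ largest positions returns the global minimizer of the cardinality-constrained problem. Below the threshold, every solution has rank at least of order $k$. The cause is that the relaxation can imitate a stationary spectrum with pure random walks, at an $\ell_1$ cost that we determine to first order.
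\end{abstract}

\section{Introduction}

A portfolio whose value keeps returning to its mean can be bought when low and sold when high. To be worth trading, it should also hold few assets and fluctuate enough to cover costs \cite{dA,CdA}. Let $A_0,\dots,A_q$ be the symmetrized empirical autocovariance matrices of $n$ price series. Mousavi and Michailidis \cite{MM} collect these requirements in the problem
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\min_{x\in\mathbb R^n}\quad&\alpha x^TA_1x+\gamma\sum_{i=2}^q(x^TA_ix)^2\\
\text{subject to}\quad&x^TA_0x\ge\phi,\quad x^Tx=1,\quad\|x\|_0\le k.
\end{aligned}
\end{equation}
The predictability proxy has $(\alpha,\gamma)=(1,0)$, the portmanteau proxy has $(\alpha,\gamma)=(0,1)$, and the crossing statistics proxy has $\alpha=1$ and $\gamma>0$. The method of \cite{MM} finds a Karush--Kuhn--Tucker point of \eqref{P}. The convex alternative, due to Cuturi and d'Aspremont \cite{CdA}, is\footnote{The first term is printed with $A_0$ in \cite{MM}. We use $A_1$, which is the choice that relaxes \eqref{P}.}
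\begin{equation}\label{SDP}\tag{$SDP$-$P$}
\begin{aligned}
\min_{X}\quad&\alpha\tr(A_1X)+\gamma\sum_{i=2}^q\tr(A_iX)^2+\beta\|X\|_1\\
\text{subject to}\quad&\tr(A_0X)\ge\phi,\quad\tr X=1,\quad X\succeq0.
\end{aligned}
\end{equation}
This problem can be solved globally, but its solution is a portfolio only when it has rank one. Two questions are therefore posed in \cite[Section 3]{MM}. For which data does \eqref{SDP} have a rank-one solution? How can such a solution be turned into a solution of \eqref{P}?

The closest results concern the analogous relaxation of sparse principal component analysis \cite{dAEJL}, with $T$ independent observations. Amini and Wainwright \cite{AW} prove support recovery for $k=O(\log n)$, and for larger $k$ they assume that the rank is one. Lei and Vu \cite{LV} prove support recovery under a limited-correlation condition. Krauthgamer, Nadler and Vilenchik \cite{KNV} show that the rank exceeds one for weak signals when $n$ is a large multiple of $T$ and $k$ is a large multiple of $\sqrt T$. Approximate recovery is studied, up to constant factors, in \cite{dOKNS}. Deterministic sufficient conditions for rank one appear in \cite{DZ} and, for a different relaxation, in \cite{CL}. Sharp transitions for thresholding algorithms are obtained in \cite{FMR}.

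Prices, however, have unit roots, so their autocovariance matrices do not concentrate around population matrices. Restricted eigenvalue bounds for such data are known \cite{W,MS}, and so is the fact that the Lasso can select wrong variables \cite{LSG}. The second fact is an obstacle here, because the arguments of \cite{AW,LV} construct the solution on the true support. In our setting the solution provably does not have that support.

We answer both questions in a Gaussian model with one sparse cointegrating portfolio, under assumptions (A1)--(A4) below. First, we determine the $\ell_1$ cost at which a positive semidefinite matrix makes independent random walks display a prescribed spectrum. This identifies the limit of \eqref{SDP} as a convex problem over spectral densities (Theorem \ref{thm:limit}). Second, when the cointegrating portfolio meets the volatility requirement, one explicit inequality decides whether the rank is one or at least of order $k$; only the case of equality is left open (Theorem \ref{thm:rank}). Third, in the rank-one case, two semidefinite programs solve \eqref{P} globally (Theorem \ref{thm:global}).

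Several tools are borrowed. Soft thresholding as a dual certificate comes from \cite{BR,dOKNS}, building in the latter on \cite{DM}. The splitting of a kernel matrix into a linear part and a remainder comes from \cite{CS,FM}; see \cite{KRM} for bounds by decoupling. The cosine expansion of a random walk is standard \cite{MW}. The new ingredients are a primal construction that matches the dual certificate, constant included, and a rank-one certificate that tolerates wrongly selected assets.

\textbf{Organization.} Section \ref{sec:main} states the model and the results. Section \ref{sec:num} evaluates the threshold for the three proxies, and Section \ref{sec:con} concludes. The Appendix contains the proofs.

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\ip AX=\tr(A^TX)$. The vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere. For a function $\chi$ on $[0,\pi]$, we write $\int\chi=\pi^{-1}\int_0^\pi\chi(\omega)\,d\omega$, $\|\chi\|_2^2=\int\chi^2$ and $\chi_\pm=\max(\pm\chi,0)$. Limits are taken as $T\to\infty$, and ``w.h.p.'' means with probability tending to one. The positive constants $c,C$ do not depend on $T$, and $\widetilde O$ hides powers of $\log n$.

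\section{Exactness of the Semidefinite Relaxation for Cointegrated Prices}\label{sec:main}

\subsection{Details of the Model and the Algorithm}

Let $W_t$ be a random walk in $\mathbb R^n$ with standard Gaussian increments. Let $y_t$ be an independent scalar stationary Gaussian process, and let $v$ be a unit vector with support $S$ of size $k$. We observe
\[
p_t=(I-vv^T)W_t+y_tv,\qquad t=1,\dots,T.
\]
Thus the multiples of $v$ are the only stationary portfolios. With $\tilde p_t$ the prices minus their sample mean, $A_i$ is the symmetric part of $(T-i-1)^{-1}\sum_{t\le T-i}\tilde p_t\tilde p_{t+i}^T$. No definiteness of these matrices is assumed. Put
\[
\tau=\sqrt{2\log(n/T)/T}.
\]
We assume throughout that, for a constant $c_0>0$:
\begin{itemize}
\item[(A1)] $T^{1+c_0}\le n\le T^{1/c_0}$.
\item[(A2)] $|v_j|\ge c_0/\sqrt k$ for $j\in S$, and $\tau\|v\|_1^2\to\kappa\in(0,\infty)$.
\item[(A3)] The law of $y$ is fixed. Its spectral density $f_y$ is bounded above and away from zero, and its autocovariances $d_i=\int f_y\cos(i\omega)$ are nonnegative for $i\le q$.
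\item[(A4)] $\alpha\in\{0,1\}$, $\gamma\ge0$, $q\ge2$ and $\phi\ge0$ are fixed, $\alpha+\gamma>0$, and $\beta=b\tau$ for a fixed $b>0$.
\end{itemize}
In particular $k\asymp1/\tau$ and $T\asymp k^2\log n$. A smaller $\kappa$ means a longer price history.

For $a\in\mathbb R^{q+1}$, let $F(a)=\alpha a_1+\gamma\sum_{i\ge2}a_i^2$, and let $a(X)=(\ip{A_i}X)_{i=0}^q$. The objective of \eqref{SDP} is $F(a(X))+\beta\|X\|_1$. With $d=(d_0,\dots,d_q)$, define
\[
g=\nabla F(d),\qquad G=\sum_ig_i,\qquad f_0(\omega)=\frac1{2-2\cos\omega},\qquad\psi(\omega)=f_0(\omega)\sum_ig_i\cos(i\omega).
\]
Here $g\ge0$, and $f_0$ is the spectrum of a random walk. We have $G=0$ only if $\alpha=0$ and $d_2=\dots=d_q=0$. Let $\mathcal U$ be the set of continuous functions $u\ge0$ on $[0,\pi]$ that vanish near $0$, and let
\begin{equation}\label{L}
L(b)=\inf_{u\in\mathcal U}\Big\{\int\psi u+b\|u-1\|_2\Big\}.
\end{equation}
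Algorithm \ref{alg} converts a solution of the relaxation into a $k$-sparse portfolio.

\begin{algorithm}[H]
\caption{Two-Stage Algorithm for Solving \eqref{P}}\label{alg}
\begin{algorithmic}[1]
\STATE Solve \eqref{SDP} and take a leading eigenvector $\hat x$ of the solution.
\STATE Keep the $k$ assets with the largest $|\hat x_j|$.
\STATE Solve \eqref{SDP} with $\beta=0$ on these assets and output a leading unit eigenvector.
\end{algorithmic}
\end{algorithm}

\subsection{Asymptotic Analysis}

\textbf{Analysis of Pure Random Walks.} For $1\le l<T$, let $\omega_l=\pi l/T$ and $e_l(t)=\sqrt{2/T}\cos(\omega_l(t-\frac12))$. These are the nonconstant eigenvectors of the Laplacian of a path, with eigenvalues $1/f_0(\omega_l)$. The covariance of a centered random walk is the pseudoinverse of this Laplacian. Hence the $(T-1)\times n$ matrix $Z$ with rows $f_0(\omega_l)^{-1/2}\sum_te_l(t)W_t^T$ has independent standard Gaussian entries. Denote its columns by $z_j$, and put
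\[
D(\chi)=\operatorname{diag}(\chi(\omega_l))_l,\qquad N_\chi=Z^TD(\chi)Z/T.
\]
The diagonal of $ZXZ^T$ is the empirical spectrum of $X$ divided by $f_0$.

\begin{lemma}\label{lem:noise}
\begin{itemize}
\item[(i)] Let $\chi$ be bounded and piecewise continuous, with $\|\chi\|_2>0$. W.h.p.\ $N_\chi=(\int\chi)I+U+R$, where $\|U\|_\infty\le(\|\chi\|_2+o(1))\tau$ and $\|R\|=o(1)$.
\item[(ii)] Let $u\in\mathcal U$. W.h.p.\ there is $X\succeq0$ with $ZXZ^T=D(u)$, $\tr X=1+o(1)$ and $\tau\|X\|_1\le\|u-1\|_2+o(1)$.
\end{itemize}
\end{lemma}

By part (ii), the relaxation can make random walks display the stationary spectrum $f_0u$. Part (i), with $\chi=u-1$, shows that the cost $\|u-1\|_2/\tau$ is asymptotically the least possible.

\textbf{Analysis of the Relaxation.} In the limit, \eqref{SDP} puts a weight $t$ on the true portfolio and spends the rest on an imitation:
\begin{equation}\label{Pinf}\tag{$P_\infty$}
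\begin{aligned}
\min_{t\in[0,1],\ m\ge0,\ u\ge0}\quad&F(a)+b\big(t\kappa+\|u-(1-t)\|_2\big)\\
\text{subject to}\quad&a_i=td_i+m+\int f_0u\cos(i\omega),\qquad\phi\le a_0<\infty.
\end{aligned}
\end{equation}
The number $m$ is spectral mass at frequency zero.

\begin{theorem}\label{thm:limit}
Suppose that $G>0$ and $b>\|\psi_-\|_2$. The optimal value of \eqref{SDP} converges in probability to that of \eqref{Pinf}. Uniformly over its solutions $X$, the distance from $v^TXv$ to the set of optimal weights $t$ tends to zero in probability.
\end{theorem}

The main result determines when the solution has rank exactly one. It compares the linearized cost of the true portfolio with that of the best imitation.

\begin{theorem}\label{thm:rank}
Suppose that $\phi<d_0$.
\begin{itemize}
\item[(i)] If $g^Td+b\kappa<L(b)$, then w.h.p.\ \eqref{SDP} has a unique solution, and it is of the form $\hat x\hat x^T$. Moreover, $\|\hat x-v\|\le C/k$ and $\|\hat x\|_0>k$.
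\item[(ii)] If $g^Td+b\kappa>L(b)$, then w.h.p.\ every solution of \eqref{SDP} has rank at least $ck$.
\end{itemize}
\end{theorem}

The next lemma evaluates $L$ and finds the best penalty.

\begin{lemma}\label{lem:L}
If $G=0$, then $L=0$. Suppose that $G>0$.
\begin{itemize}
\item[(i)] If $b>\|\psi_-\|_2$, then $L(b)=\int\min(\psi,h)$, where $h>0$ solves $\|\min(\psi,h)\|_2=b$. Otherwise $L(b)\le0$.
\item[(ii)] There is a unique $h_*>0$ with $\int\psi\,(1-\psi/h_*)_+=g^Td$. Put $\kappa_*=\|\min(\psi/h_*,1)\|_2$. Then $L(b)\le g^Td+b\kappa_*$ for every $b>0$, with equality at $b_*=h_*\kappa_*$.
\end{itemize}
\end{lemma}

Thus, for $\phi<d_0$, the penalty $b_*\tau$ gives rank one if $\kappa<\kappa_*$, and no fixed $b$ does so if $\kappa>\kappa_*$. In terms of the length of the history, the threshold is
\begin{equation}\label{Tstar}
T=\frac2{\kappa_*^2}\,\|v\|_1^4\log(n/T).
\end{equation}

\textbf{Analysis of Algorithm \ref{alg}.} The vector $\hat x$ of Theorem \ref{thm:rank} is infeasible for \eqref{P}, so some correction is necessary.

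\begin{theorem}\label{thm:global}
Suppose that $\phi<d_0$ and $G>0$. W.h.p.\ \eqref{P} has a global minimizer $x^\circ$ that is unique up to sign, has support $S$ and satisfies $\|x^\circ-v\|\le C/k$. If $g^Td+b\kappa<L(b)$, then w.h.p.\ Algorithm \ref{alg} returns $\pm x^\circ$.
\end{theorem}

The first assertion holds for every $\kappa$. The failure below \eqref{Tstar} is therefore caused by the relaxation and not by a lack of information.

\section{Numerical Values of the Threshold}\label{sec:num}

The values below are evaluations of Lemma \ref{lem:L}, not simulations.

Suppose first that $y$ is white noise. For the predictability and crossing statistics proxies, $\psi=(\cot^2(\omega/2)-1)/4$ and $g^Td=0$. Writing $h_*=(z^2-1)/4$ and substituting $\cot(\omega/2)$ in the integrals gives
\[
z+\frac{z^3}3=(1+z^2)\arctan z,\qquad\kappa_*^2=\frac2\pi\Big(\arctan\frac1z+\frac{z^3/3-3z+4\arctan z}{(z^2-1)^2}\Big).
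\]
Hence $z\approx3.258$, and the constant in \eqref{Tstar} is about $8.45$. For the portmanteau proxy $G=0$, so the rank is at least $ck$ for every $b$ and $\kappa$. The quadratic term is thus indispensable for exactness in this example. Its importance was also observed in \cite{MM}, for a different algorithm and with $n<T$.

Suppose next that $y$ is an AR(1) process with unit innovations and a large half-life $H$, so that $H\sim2d_0\log2$. For all three proxies, $\psi/G=\omega^{-2}+O(1)$ and $g^Td/G\sim d_0$ as $H\to\infty$. With $h=h_*/G$, Lemma \ref{lem:L} gives $2\sqrt h/(3\pi)\sim d_0$ and $\kappa_*^2\sim4/(3\pi\sqrt h)$. Therefore
\[
\frac2{\kappa_*^2}\sim\frac{9\pi^2}4d_0\sim\frac{9\pi^2}{8\log2}H\approx16.0\,H.
\]
For slow mean reversion, each proxy needs about $16\|v\|_1^4\log(n/T)$ half-lives of data.

\section{Conclusion}\label{sec:con}

Under (A1)--(A4), and when the cointegrating portfolio meets the volatility requirement, the semidefinite relaxation has a sharp rank-one threshold. Above it, Algorithm \ref{alg} with a suitable penalty solves the sparse portfolio problem globally. Below it, the relaxation gains by imitating mean reversion with random walks. The analysis does not cover the case of equality, the rank when $\phi\ge d_0$, correlated or non-Gaussian trends, several cointegrating relations, or $n=O(T)$.

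\section{Appendix}

Assertions about random quantities hold w.h.p., and we do not always repeat this.

\subsection{Proof of Lemma \ref{lem:noise}.}

Both parts follow from one estimate. In this subsection $\xi$ is a standard normal variable.

\begin{lemma}\label{lem:kernel}
Let $H$ be diagonal with $\|H\|\le C$ and $\tr H^2=T$. Let $\Xi$ have zero diagonal and entries $\Xi_{ij}=z_i^THz_j/\sqrt T$ for $i\ne j$. Suppose that $s\ge1$ and that $p=\Pr(|\xi|>s)$ satisfies $T^{1/2}\le np\le T^{3/2}$. Let $K_{ij}=\eta(\Xi_{ij})$, where $\eta(x)=\sign(x)(|x|-s)_+$. Then w.h.p.
\[
\|K-p\Xi\|=\widetilde O(\sqrt{np})\qquad\text{and}\qquad\|K\|_1\le(1+o(1))n^2p/s.
\]
\end{lemma}

\begin{proof}
Note that $s=O(\sqrt{\log n})$. Given $z_j$, the off-diagonal entries of column $j$ of $\Xi$ are independent $N(0,\sigma_j^2)$ variables, where $\sigma_j=\|Hz_j\|/\sqrt T$. By Bernstein's inequality, for all $i\ne j$,
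\begin{equation}\label{good}
|\sigma_j-1|\le C\tau,\qquad|z_i^TH^2z_j|\le C\tau T,\qquad|\Xi_{ij}|\le C\sqrt{\log n}.
\end{equation}
For such $\sigma_j$ we have $\Pr(|\sigma_j\xi|>s)=p(1+\widetilde O(\tau))$, and Mills' inequality gives $\mathbb E|\eta(\sigma_j\xi)|\le(1+o(1))p/s$. Apply Bernstein's inequality in each column, given $z_j$. Every column of $K$ then has $O(np)$ nonzero entries and $\ell_1$ norm at most $(1+o(1))np/s$. This proves the second claim. It also shows that all rows of $R=K-p\Xi$ have squared norm at most some $\varrho=\widetilde O(np)$.

Halving the index set recursively writes $R$ as a sum of $O(\log n)$ block-diagonal matrices. It therefore suffices to bound the submatrices $R_{I\times I'}$ for fewer than $n$ fixed pairs of disjoint sets. Condition on vectors $(z_j)_{j\in I'}$ that satisfy the first two bounds in \eqref{good}. The rows of $R_{I\times I'}$ are then independent, and their second-moment matrix is
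\[
\Sigma_{jl}=\sum_mc_m(j)c_m(l)\rho_{jl}^m.
\]
Here $\rho_{jj}=1$, $|\rho_{jl}|\le C\tau$ for $j\ne l$, and $c_m(j)$ are the normalized Hermite coefficients of $x\mapsto\eta(\sigma_jx)-p\sigma_jx$. The even coefficients vanish. Integration by parts gives $c_1(j)=\sigma_j(\Pr(|\sigma_j\xi|>s)-p)=\widetilde O(p\tau)$. Also $c_m(j)=\widetilde O(p)$ for each fixed $m$, and $\sum_mc_m(j)^2=\widetilde O(p)$. Cut the series at a fixed order $m$ with $(C\tau)^m\le1/n$. This gives $\Sigma_{jl}=\widetilde O(p^2\tau^3+p/n)$ for $j\ne l$. Since $np\le T^{3/2}$, the row sums give $\|\Sigma\|=\widetilde O(p)$.

Replace by zero each row of $R_{I\times I'}$ whose squared norm exceeds $\varrho$. This keeps the rows independent, can only decrease $\Sigma$, and w.h.p.\ changes none of the submatrices. The matrix Chernoff inequality \cite{Tr} bounds the squared norm of the result by $C(n\|\Sigma\|+\varrho\log n)=\widetilde O(np)$, with failure probability at most $n^{-2}$.
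\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Put $\nu^2=\tr(D(\chi)^2)/T$, so that $\nu\to\|\chi\|_2$, and let $H=D(\chi)/\nu$. Fix a small $\eps>0$. If $np=T^{1\pm\eps}$, then (A1) gives $s/\sqrt T=(1+O(\eps))\tau$. It suffices to prove both parts with this extra factor, and then to let $\eps\to0$ slowly.

(i) Take $np=T^{1-\eps}$. The diagonal entries of $N_\chi$ are $\int\chi+o(1)$, and its off-diagonal part is $\nu\Xi/\sqrt T$. The matrix $U=\nu(\Xi-K)/\sqrt T$ has entries at most $\nu s/\sqrt T$ in absolute value. Since $\|\Xi\|\le Cn/\sqrt T$, Lemma \ref{lem:kernel} gives $\|K\|=o(\sqrt T)$.

(ii) Take $\chi=u-1$ and $np=T^{1+\eps}$, and let $Y=I+\nu\sqrt TK/(np)$. By Lemma \ref{lem:kernel},
\[
Y=I+Z^TD(\chi)Z/n+R,\qquad\|R\|\le T^{-c},\qquad\|Y\|_1/n\le1+(\nu+o(1))\sqrt T/s.
\]
Let $Z^+=Z^T(ZZ^T)^{-1}$ and $Q=I-Z^+Z$, and define
\[
X=Q(I+R)Q/n+Z^+D(u)(Z^+)^T.
\]
Then $X\succeq0$, $ZXZ^T=D(u)$ and $\tr X=1+o(1)$. We have $\|ZZ^T/n-I\|\le C\sqrt{T/n}$. Hence $nZ^+D(u)(Z^+)^T$ differs from $I-Q+Z^TD(\chi)Z/n$ by a matrix of rank at most $T$ and norm $O(\sqrt{T/n})$. Also, $QRQ-R$ has rank at most $2T$. So $nX-Y$ has rank at most $3T$ and norm $O(T^{-c})$. The $\ell_1$ norm is at most $n$ times the Frobenius norm, and therefore $\|nX-Y\|_1/n=O(T^{1/2-c})=o(1/\tau)$.
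\end{proof}

\subsection{Proof of Lemma \ref{lem:L}.}

\begin{proof}
If $G=0$, then $\psi=0$ and the claim is clear. Let $G>0$. Then $\psi$ is bounded below and $\psi\sim G\omega^{-2}$ at $0$. It takes negative values, because $\sum_ig_i\cos(i\omega)$ has mean zero.

(i) As $h$ increases from $0$ to $\infty$, the norm of $\chi=\min(\psi,h)$ increases continuously from $\|\psi_-\|_2$ to $\infty$. If $\|\chi\|_2=b$, then every $u\in\mathcal U$ satisfies
\[
\int\psi u+b\|u-1\|_2\ge\int\chi u-\int\chi(u-1)=\int\chi.
\]
Equality holds for $u_h=(1-\psi/h)_+=1-\chi/h$, which lies in $\mathcal U$. The remaining claim follows from the monotonicity of $L$ by letting $h\downarrow0$.

(ii) The integral $\int\psi u_h$ increases continuously and strictly from $-\infty$ to $\infty$. Inserting $u_{h_*}$ in \eqref{L} gives the inequality. By (i), this function is optimal when $b=b_*$.
\end{proof}

\subsection{Auxiliary Lemmas.}

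Let $\Lambda=D(f_0)/T$. Its entries decrease and satisfy $\lambda_l\asymp T/l^2$. Let $\hat y_l=T^{-1/2}\sum_te_l(t)y_t$. By (A3), $\hat y$ is a centered Gaussian vector with covariance between $(c/T)I$ and $(C/T)I$. Define
\[
P=\Lambda^{1/2}Z(I-vv^T)+\hat yv^T,\qquad\hat A_i=P^TD(\cos(i\omega))P.
\]
Then $x^T\tilde p_t/\sqrt T=\sum_le_l(t)(Px)_l$. If paths are extended by reflection at both ends, the symmetrized shift by $i$ has eigenvectors $e_l$ and eigenvalues $\cos(i\omega_l)$. Consequently,
\begin{equation}\label{rep}
A_i=P^TC_iP,\qquad C_i=\frac T{T-i-1}\big(D(\cos(i\omega))-E_i\big),
\end{equation}
where $E_i$ is a quadratic form of norm at most one in the first $q$ and last $q$ values of the path. The sample autocovariances of $y$ converge, so $\hat d:=a(vv^T)\to d$. By uniform approximation with cosine polynomials, $\hat y^TD(\chi)\hat y\to\int\chi f_y$ for continuous $\chi$. For $w\in\mathbb R^{q+1}$, write $A_w=\sum_iw_iA_i$ and $C_w=\sum_iw_iC_i$.

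For $u\in\mathcal U$, apply Lemma \ref{lem:noise}(ii) to the columns outside $S$ and normalize the trace. Since $f_0u$ is bounded and $E_i$ has bounded rank, we obtain $X_u\succeq0$ with
\begin{equation}\label{fake}
\tr X_u=1,\qquad\ip{A_i}{X_u}\to\int f_0u\cos(i\omega),\qquad\tau\|X_u\|_1\le\|u-1\|_2+o(1).
\end{equation}

Let $\Pi$ be the projection onto the vectors that are supported on $S$ and orthogonal to $v$. Let $X'$ be the restriction of $X$ to $S^c\times S^c$, so that $\tr X=v^TXv+\tr(\Pi X)+\tr X'$. Call a set $J$ \emph{admissible} if $S\subseteq J$ and $|J|\le T^{0.9}$, and put
\[
\Omega_J=(S^c\times S^c)\setminus(J\times J),\qquad|X|_J=\tau\sum_{(i,j)\in\Omega_J}|X_{ij}|.
\]
A quantity is \emph{negligible} if it is $o(1)(\tr X+|X|_J)$, uniformly over admissible $J$ and $X\succeq0$.

\begin{lemma}\label{lem:mat}
Let $\chi$ be as in Lemma \ref{lem:noise}(i). The following hold w.h.p.
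\begin{itemize}
\item[(i)] For each $\eps>0$, we have $\pm(A_i-\hat A_i)\preceq\eps\hat A_0+B$, where $B$ is a sum of $2q$ matrices $\zeta\zeta^T$ with $\|\zeta\|_\infty=O(\tau)$. The quantity $\ip BX$ is negligible.
\item[(ii)] Up to a negligible term, $|\ip{N_\chi}{X'}-\tr X'\int\chi|\le\|\chi\|_2|X|_J$.
\item[(iii)] If $\chi$ vanishes near $0$, then up to a negligible term,
\[
\ip{P^TD(\chi/f_0)P}X=\big(\hat y^TD(\chi/f_0)\hat y\big)v^TXv+\tr(\Pi X)\int\chi+\ip{N_\chi}{X'}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $\|\zeta\|_\infty=O(\tau)$, then splitting $\zeta=\zeta_J+\zeta_{J^c}$ gives $\zeta^TX\zeta\le C\tau^2|J|\tr X+C\tau|X|_J$. This is negligible.

(i) For each of the $2q$ end times $t$, split $\sum_le_l(t)(Px)_l$ at frequency $\eps'$. By Cauchy--Schwarz, the square of the low part is at most $\eps'x^T\hat A_0x$. The high part is $\zeta^Tx$, where the entries of $\zeta$ are centered Gaussians of variance $O(1/T)$. Now use \eqref{rep} with a small $\eps'$.

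(ii) We have $|J|\log n=o(T)$. Bernstein's inequality, a net and a union bound therefore give
\begin{equation}\label{rip}
\max_{|J|\le T^{0.9}}\Big\|(N_\chi)_{J\times J}-\Big(\int\chi\Big)I\Big\|=o(1).
\end{equation}
So the matrix $U$ of Lemma \ref{lem:noise}(i) has norm $o(1)$ on $J\times J$. On $\Omega_J$, use its entrywise bound.

(iii) Expand $P$. The terms linear in $\hat y$ give $2v^TX\zeta$ with $\|\zeta\|_\infty=O(\tau)$. This is negligible by Cauchy--Schwarz. The term without $\hat y$ is $(I-vv^T)N_\chi(I-vv^T)$. By \eqref{rip}, its $S\times S$ block is $(\int\chi)\Pi+o(1)$, and its $S\times(J\setminus S)$ block has norm $o(1)$. Let $V$ be its $S\times J^c$ block. Conditioning on $z_j$ and using $k\gg\log n$ shows that all columns of $V$ have squared norm $O(k/T)=o(\tau)$. Hence $\ip VX^2\le\tr X\,\ip{V^TV}X\le o(1)\tr X\,|X|_J$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $G>0$, $h>0$, $\|\min(\psi,h)\|_2<b$ and $L'<\int\min(\psi,h)$. There are $c,C$ such that, for every fixed $M$, w.h.p.
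\[
\ip{A_w}X+b|X|_J\ge L'\tr X'+M\tr(\Pi X)-Cv^TXv+c\big(\ip{\hat A_0}X+|X|_J\big)
\]
for all admissible $J$, all $X\succeq0$ and all $w$ with $\|w-g\|\le c$.
\end{lemma}

\begin{proof}
Let $\chi_1=(\psi-2\eps f_0)1_{\omega>\eps'}$ and $\chi_2=\min(\chi_1,h)$. Fix a small $\eps>0$. For all small $\eps'$, the function $\psi-2\eps f_0$ is positive on $(0,\eps']$ and $\int\chi_1>M$. Bounded convergence also gives $\|\chi_2\|_2<b-2c$ and $\int\chi_2>L'$. By Lemma \ref{lem:mat}(i),
\[
A_w\succeq\eps\hat A_0+P^TD(\chi_1/f_0)P-CB.
\]
Apply Lemma \ref{lem:mat}(iii) to $\chi_1$, use $N_{\chi_1}\succeq N_{\chi_2}$, and apply Lemma \ref{lem:mat}(ii) to $\chi_2$. The function $\chi_1/f_0$ is bounded independently of $\eps'$, so the coefficient of $v^TXv$ does not depend on $M$. The strict inequalities absorb the negligible terms.
\end{proof}

The last lemma concerns single portfolios. Write $x=\rho v+\delta$ with $\delta\perp v$, and put $\Delta=\|\Lambda^{1/2}Z\delta\|$.

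\begin{lemma}\label{lem:vec}
Let $\eps>0$. W.h.p., for all $x$, all $i\le q$ and all integers $m$ with $\log n\le m<T$,
\begin{align}
\|\delta\|^2&\le C\Big(\frac mT\Delta^2+\frac{\log n}m\|\delta\|_1^2\Big),\label{va}\\
|x^TA_ix-\rho^2\hat d_i-\Delta^2|&\le\eps\Delta^2+C_\eps\Big(\tau^2\|\delta\|_1^2+\frac mT\rho^2+\sqrt{\frac{\log n}m}\,|\rho|\|\delta\|_1\Big),\label{vb}\\
\|\delta\|^2+\big|x^TA_ix-d_i\|x\|^2-\Delta^2\big|&\le\eps(\Delta^2+\|x\|^2)+C_\eps\tau^2\|x\|_1^2.\label{vc}
\end{align}
\end{lemma}

\begin{proof}
Let $Z_m$ consist of the first $m$ rows of $Z$. By \cite{RWY}, with probability at least $1-Ce^{-cm}$, every $\delta$ satisfies
\[
c\|\delta\|^2-C\frac{\log n}m\|\delta\|_1^2\le\frac{\|Z_m\delta\|^2}m\le C\|\delta\|^2+C\frac{\log n}m\|\delta\|_1^2.
\]
Together with $\Delta^2\ge\lambda_m\|Z_m\delta\|^2$, this gives \eqref{va}.

Next, $x^TA_ix=\rho^2\hat d_i+2\rho w^T\Lambda^{1/2}Z\delta+\delta^TA_i\delta$, where $w=C_i\hat y$. Split $w$ at index $m$. With probability at least $1-Ce^{-cm}$, we have $\|w_{\le m}\|^2\le Cm/T$ and $\|\Lambda^{1/2}w_{>m}\|^2\le C/m$. Since $w$ is independent of $Z$,
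\[
|w^T\Lambda^{1/2}Z\delta|\le C\sqrt{m/T}\,\Delta+C\sqrt{\log n/m}\,\|\delta\|_1.
\]
The function $(1-\cos(i\omega))f_0$ is bounded, so
\[
|\delta^T\hat A_i\delta-\Delta^2|\le C\|Z\delta\|^2/T\le C\|\delta\|^2+C\tau^2\|\delta\|_1^2.
\]
Bound $\|\delta\|^2$ by \eqref{va}, with the index taken to be a small multiple of $T$. Lemma \ref{lem:mat}(i) then gives \eqref{vb}. For \eqref{vc}, take $m$ to be a small multiple of $T$ in both bounds, and use $\|\delta\|_1\le\|x\|_1+\sqrt k\|x\|$ and $\tau^2k\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}.}

\begin{proof}
Every feasible point of \eqref{Pinf} with finite objective can be approximated by points with $t<1$, $u\in\mathcal U$, $m=0$ and $a_0>\phi$. To see this, first increase $m$ slightly and approximate $u$ in both $L^2$ and $L^1(f_0)$. Then replace $m$ by a bump on $[\eps,2\eps]$ with the same $f_0$-integral; its height is $O(\eps)$. For such points, \eqref{fake} applies to $tvv^T+(1-t)X_{u/(1-t)}$. This proves the upper bound on the optimal value.

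For the lower bound, it suffices to work along subsequences on which countably many of the preceding estimates hold almost surely. Let $X$ be optimal. By convexity, $F(a(X))\ge F(d)-g^Td+\ip{A_g}X$. Lemma \ref{lem:key} with $J=S$ then shows that $\ip{\hat A_0}X$ and $\tau\|X\|_1$ are bounded. Along a further subsequence, $v^TXv\to t$, $|X|_S\to\ell$, and the measures with masses $(PXP^T)_{ll}$ at $\omega_l$ converge weakly to a finite measure $\mu$. By Lemma \ref{lem:mat}(i), $\ip{A_i}X$ converges to the $\mu$-integral of $\cos(i\omega)$.

Apply Lemma \ref{lem:mat}(iii) to $\chi=f_01_{\omega>\eps}$. All three terms are nonnegative, and $\int\chi\to\infty$ as $\eps\to0$. Hence $\tr(\Pi X)\to0$. Now let $\chi$ range over a countable dense family of continuous functions that vanish near $0$. Lemma \ref{lem:mat}(ii) and (iii) show that
\[
\lim\ip{N_\chi}{X'}=\mu(\chi/f_0)-t\int\chi f_y/f_0
\]
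lies within $\ell\|\chi\|_2$ of $(1-t)\int\chi$. This functional is nonnegative for $\chi\ge0$. It therefore equals $\int\chi u$ for some $u\ge0$ with $\|u-(1-t)\|_2\le\ell$. So $\mu$ has density $tf_y+f_0u$ on $(0,\pi]$, and we let $m=\mu(\{0\})$.

Finally, let $\sigma=\sign(v)=\|v\|_1v+\Pi\sigma$. Then $\tau\|X\|_1\ge\tau\sigma^TX\sigma+|X|_S\to t\kappa+\ell$. Thus $(t,m,u)$ is feasible for \eqref{Pinf}, and its objective is at most the limit inferior of the optimal values. By the upper bound it is optimal, and both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}.}

\begin{proof}
(i) By Lemma \ref{lem:L}, the hypothesis forces $G>0$ and $b>\|\psi_-\|_2$. Let $\hat x=\rho v+\delta$, with $\rho\ge0$, minimize $F(a(xx^T))+\beta\|x\|_1^2$ over the unit sphere. We show that $\hat x\hat x^T$ is the unique solution of \eqref{SDP}.

\emph{Step 1: $\hat x$ is close to $v$.} Compare $\hat x$ with $v$, and use the convexity of $F$, \eqref{vc} and $\tau^2=o(\beta)$. This gives $\|\hat x\|_1^2=O(k)$, and hence $\tau^2\|\delta\|_1^2=O(1/k)$. The same comparison gives
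\[
\nabla F(\hat d)^T\big(a(\hat x\hat x^T)-\hat d\big)+2\beta\|v\|_1\big(\|\hat x\|_1-\|v\|_1\big)\le0.
\]
Here $\beta\|v\|_1\asymp k^{-1/2}$ and $\|\hat x\|_1-\|v\|_1\ge\|\delta\|_1-3\sqrt k\|\delta\|$. Apply \eqref{vb} with $m=\lceil Mk\log n\rceil$, so that $m/T\asymp M/k$. For a large constant $M$, the penalty absorbs the last term of \eqref{vb}. We obtain
\begin{equation}\label{basic}
\Delta^2+\|\delta\|_1/\sqrt k\le Ce,\qquad\text{where }e=\|\delta\|+1/k.
\end{equation}
Now \eqref{va} with $m=\lceil M'k\log n\rceil$ gives $e^2\le CM'e/k+Ce^2/M'$. For a large constant $M'$ this implies $e=O(1/k)$. Therefore
\[
\|\hat x-v\|=O(1/k),\qquad\|\hat x_{S^c}\|_1=O(k^{-1/2}),\qquad a(\hat x\hat x^T)\to d.
\]
In particular, $\hat x$ meets the volatility constraint, and $\sign(\hat x_S)=\sigma:=\sign(v)$ by (A2).

Let $w=\nabla F(a(\hat x\hat x^T))$, so that $w\to g$, and let $\theta=\beta\|\hat x\|_1\asymp k^{-1/2}$. By stationarity, there are a subgradient $s$ of the $\ell_1$ norm at $\hat x$ and a number $\lambda$ with
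\begin{equation}\label{kkt}
A_w\hat x+\theta s=\lambda\hat x.
\end{equation}
Multiplying by $\hat x^T$ shows that $\lambda\to g^Td+b\kappa$.

\emph{Step 2: few assets are nearly active.} We claim that $J=S\cup\{j:|s_j|>1-\eta\}$ is admissible for a small constant $\eta>0$. Let $r=\Lambda^{1/2}C_wP\hat x$, and note that $\|C_wP\hat x\|=O(1)$. By \eqref{kkt} and Step 1, uniformly over $j\notin S$,
\[
z_j^Tr=-\theta(s_j+o(1)).
\]
Split $r$ at the index $m=\lceil T^{0.8}\rceil$. The Gaussian operator norm bound and a union bound show that every set $I$ of $m$ columns satisfies
\[
\sum_{j\in I}(z_j^Tr_{>m})^2\le C\Big(\sum_{l>m}\lambda_l+\lambda_mm\log n\Big)\le\frac{CT\log n}m=o(m\theta^2).
\]
So fewer than $m$ indices have $|z_j^Tr_{>m}|>\eta\theta$.

The sets $\{z\in\mathbb R^m:|z^Tr'|>x\}$, indexed by $r'$ and $x$, have VC dimension $O(m)$. Let $N(x)$ be the number of $j\notin S$ with $|z_j^Tr_{\le m}|>x$, and let $p(x)$ be the Gaussian measure of the corresponding set. The relative Vapnik--Chervonenkis inequalities \cite[Section 5]{BBL} hold uniformly over this class. They give
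\[
N(x)\le2(n-k)p(x)+Cm\log n,\qquad(n-k)p(x)\le2N(x)+Cm\log n.
\]
Since $N((1+2\eta)\theta)<m$, we have $p((1+2\eta)\theta)\le Cm\log n/n$. The Gaussian tail then gives $(1+2\eta)^2\theta^2\ge(2-o(1))\|r_{\le m}\|^2\log(n/m)$. It follows that $p((1-3\eta)\theta)\le(m/n)n^{11\eta}$. Hence
\[
|J|\le k+m+N((1-3\eta)\theta)\le Cmn^{11\eta},
\]
which proves the claim by (A1).

\emph{Step 3: the certificate.} By Lemma \ref{lem:L}(i), we may apply Lemma \ref{lem:key} with some $L'>g^Td+b\kappa$. Let $Y\succeq0$ satisfy $\tr Y=1$ and $Y\sigma=0$. Since $\|v\|_1v=\sigma-\Pi\sigma$, we have $v^TYv\le c_0^{-2}\tr(\Pi Y)$. For a large $M$, Lemma \ref{lem:key} therefore gives
\[
\ip{A_w}Y+b|Y|_J\ge L'>\lambda.
\]
By the minimax theorem, there is a symmetric $U_0$, supported on $\Omega_J$, such that $\|U_0\|_\infty\le\beta$ and $A_w+U_0-\lambda I$ is positive definite on $\sigma^\perp$. Define
\[
U=U_0+\beta s_Js_J^T+\zeta\sigma^T+\sigma\zeta^T,\qquad\zeta=\frac{(\theta s-U_0\hat x)_{J^c}}{\|\hat x_S\|_1}.
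\]
The four terms of $U$ have disjoint supports. Moreover,
\[
\|\zeta\|_\infty\le\beta\,\frac{(1-\eta)\|\hat x\|_1+\|\hat x_{S^c}\|_1}{\|\hat x_S\|_1}\le\beta.
\]
Thus $\|U\|_\infty\le\beta$. Since $\hat x$ is supported on $J$, we also have $U\hat x=\theta s$.

The matrix $K=A_w+U-\lambda I$ is positive definite on $\sigma^\perp$. By \eqref{kkt} it annihilates $\hat x$, which is not in $\sigma^\perp$. Hence $K\succeq0$, and its kernel is spanned by $\hat x$. For every $X\succeq0$ of unit trace, the convexity of $F$ and the bound $\beta\|X\|_1\ge\ip UX$ give
\begin{equation}\label{cert}
F(a(X))+\beta\|X\|_1\ge F(a(\hat x\hat x^T))+\beta\|\hat x\|_1^2+\ip KX.
\end{equation}
So $\hat x\hat x^T$ is the unique solution.

\emph{Step 4: the support is strictly larger than $S$.} Consider the event that $\hat x$ is supported on $S$. By \eqref{cert}, $\hat x$ then agrees up to sign with any minimizer over the unit vectors supported on $S$. Such a minimizer, and its vector $r$, can be chosen as a function of $y$ and $(z_j)_{j\in S}$. By independence, $\max_{j\notin S}|z_j^Tr|\ge\|r\|\sqrt{\log n}$. Then \eqref{kkt} gives $\|r\|^2\le C/(k\log n)$.

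On the other hand, let $m=2q(k+2)$. By \eqref{rep}, the first $m$ coordinates of $C_wP\hat x$ equal $G\hat y_{\le m}+o(\|\hat y_{\le m}\|)$ modulo a subspace $\mathcal V$. This subspace is spanned by the truncations of the ranges of the $E_i$ and of the vectors $C_i\Lambda^{1/2}z_j$, for $1\le i\le q$ and $j\in S$. It has dimension at most $m/2$ and is independent of $y$. Hence both $\|\hat y_{\le m}\|^2$ and the squared distance from $\hat y_{\le m}$ to $\mathcal V$ are of order $m/T$. It follows that $\|r\|^2\ge c\lambda_mm/T\ge c/k$. The two bounds are incompatible, so the event has probability tending to zero.

(ii) Choose $u\in\mathcal U$ with $\int\psi u+b\|u-1\|_2<g^Td+b\kappa$. For a small fixed $t>0$, the matrix $(1-t)vv^T+tX_u$ is feasible, because $\phi<d_0$. By \eqref{fake} and a first-order expansion of $F$, its objective is at most $F(d)+b\kappa-\eta$ for some constant $\eta>0$.

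Let $X$ be a solution with $\rank X\le c_1k$. On the indices with $X_{jj}>0$, consider the matrix with entries $X_{ij}/(X_{ii}X_{jj})^{1/4}$. Its trace is $\sum_j\sqrt{X_{jj}}$, and its squared Frobenius norm is at most $\|X\|_1$. So a random vector $x\sim N(0,X)$ satisfies
\[
\mathbb E\|x\|_1^2\le\Big(\sum_j\sqrt{X_{jj}}\Big)^2\le\rank(X)\|X\|_1;
\]
compare \cite{DZ}. Put $m=\mathbb E\Delta^2$ and $\ell=\tau\|X\|_1$. Given $\eps>0$, take $c_1$ small and average \eqref{vc} over $x$. This gives
\[
1-v^TXv+|\ip{A_i}X-d_i-m|\le\eps(1+m+\ell).
\]
The objective at $X$ is bounded above. If $\alpha=1$, the inequality $F(a)\ge a_1$ bounds $m$ and $\ell$. If $\alpha=0$, the inequality $F(a)\ge\gamma a_2^2$ does so. These bounds are uniform over small $\eps$. Consequently $v^TXv=1-O(\eps)$, and $\ell\ge\tau\sigma^TX\sigma\ge\kappa-O(\sqrt\eps)$. Since the $d_i$ and $m$ are nonnegative, we also have $F(a(X))\ge F(d)-O(\eps)$. For small $\eps$, the objective at $X$ thus exceeds $F(d)+b\kappa-\eta$. This contradicts optimality.
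\end{proof}

\subsection{Proof of Theorem \ref{thm:global}.}

\begin{proof}
Let $x^\circ=\rho v+\delta$, with $\rho\ge0$, be any minimizer of $F(a(xx^T))$ over $k$-sparse unit vectors. Here $\|\delta\|_1\le\sqrt{2k}\|\delta\|$, so comparison with $v$ and \eqref{vb} give \eqref{basic} without any penalty. As in Step 1 above, $\|x^\circ-v\|=O(1/k)$ and $a(x^\circ(x^\circ)^T)\to d$. By (A2), the support of $x^\circ$ is $S$. The volatility constraint holds, so these minimizers and their negatives are exactly the solutions of \eqref{P}.

Let $w=\nabla F(a(x^\circ(x^\circ)^T))$. By stationarity, $x^\circ$ is an eigenvector of $(A_w)_{S\times S}$, with a bounded eigenvalue $\lambda$. For any $\delta\perp v$ supported on $S$, \eqref{va} gives $\Delta^2\ge ck\|\delta\|^2$, and then \eqref{vb} gives $\delta^TA_w\delta\ge ck\|\delta\|^2$. Hence $\lambda$ is the smallest eigenvalue of $(A_w)_{S\times S}$, and it is simple. The argument for \eqref{cert}, with $\beta=0$ and $K=(A_w)_{S\times S}-\lambda I$, shows that $x^\circ(x^\circ)^T$ is the unique solution of the unpenalized relaxation on $S$. In particular, $x^\circ$ is unique up to sign.

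Finally, if $g^Td+b\kappa<L(b)$, then Theorem \ref{thm:rank}(i) and (A2) show that the second step of Algorithm \ref{alg} selects $S$. The third step therefore returns $\pm x^\circ$.
\end{proof}

\end{document}
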